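# Doubly Logarithmic Memory Requirements in Large Random-Pull P2P Streaming Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The playout buffer of a peer-to-peer (P2P) live stream fixes the playout delay and also provides storage. Existing buffer size bounds for random-pull streaming measure the delay. We determine the storage. There are $M$ synchronized peers, one new chunk appears in each slot, and in each slot every peer downloads at most one uncoded chunk from a random peer. We show that, as the target miss rate $\epsilon$ tends to zero with $M\ge\epsilon^{-6}$ and the delay chosen freely, the minimum memory per peer is $(2+o(1))\log_2\log_2(1/\epsilon)$ chunks, whatever the value of $M$. The lower bound holds for the average memory of every policy, centralized or not. It is matched by the worst-case memory of an explicit decentralized policy with delay $O(\log M)+\epsilon^{-o(1)}$. Some extra delay is unavoidable: a delay of $\log_2M+O(\log(1/\epsilon))$ forces a worst-case memory of $\Omega(\log(1/\epsilon))$ chunks. All of these results concern the finite stochastic system and use no independence approximation.

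## I. INTRODUCTION

In mesh-based live streaming, a server hands each new chunk to one peer, and the other peers obtain it by repeatedly contacting one another at random. A chunk that has not arrived by its playout time is skipped. The usual design question is how large the playout buffer must be for skips to be rare.

The size of a buffer can mean two things. One is the number of positions between the newest chunk and the chunk being played, which is the *delay*. The other is the number of chunks that a peer has to store, which is the *memory*. The two agree if storage is reserved for every position. However, most of the early positions are empty, and a peer can allocate storage only to the chunks it has. In this paper we ask: *how few chunks can a peer store and still play all but a fraction $\epsilon$ of the stream?*

We use the system of Zhou, Chiu and Lui [2], and our starting point is its analysis by Ying, Srikant and Shakkottai [1]. Under an independence approximation, [1] shows that about $\log M$ positions are necessary, and that a hybrid of the rarest-first and greedy policies needs only $O(\log M+\log(1/\epsilon))$ positions. Zhao, Lui and Chiu [3] study optimal priority orders in a more accurate large-system model. Bonald et al. [4] obtain nearly optimal rate and delay for push-based streaming, and Sanghavi, Hajek and Massoulié [5] bound completion times for gossip with many pieces. None of these works minimizes storage separately from delay. Storage has been studied for reliable multicast, where the task of buffering a message can be spread over the group [6], and in mean-field models of small buffers under churn [7]. We know of no earlier result giving the minimum memory in the present system.

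Several ingredients come from earlier work. The squaring of the uninformed fraction at the end of a pull epidemic is classical [8], [9]. We spread new chunks by the binary splitting of Spray and Wait [10], slowed to a prescribed timetable. Letting a peer promote one designated chunk resembles the ADVOCATE protocol of [5], and one step of our analysis is a layered induction in the style of [11].

*Main results*

Throughout, $\log$ has base 2. Let $\delta=\epsilon+2/M$ and $\Lambda=\log\log(1/\delta)$.

- For small $\delta$, every policy with miss rate at most $\epsilon$, at any delay, stores on average at least
$$2\Lambda-2\log\log\Lambda-12$$
chunks per peer (Theorem 2).

- For every $\eta>0$, all sufficiently small $\epsilon$ and all $M\ge\epsilon^{-6}$, a decentralized *ladder policy* has miss rate at most $\epsilon$ and never stores more than
$$(2+\eta)\log\log(1/\epsilon)$$
chunks at any peer. Its delay is at most $100\log M+\epsilon^{-\eta}$ (Theorem 4).

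- If the miss rate is at most $\epsilon$, the delay is at most $\log M+d$, and no peer ever stores more than $B$ chunks, then
$$\sum_{i\le B}\binom{d+1}{i}\ge\frac1{4\delta}$$
(Theorem 3). Doubly logarithmic memory therefore requires an excess delay $d$ that is superpolynomial in $\log(1/\delta)$.

The first two results determine the minimum memory, including its leading constant, for $M\ge\epsilon^{-6}$. For example, if $\epsilon=M^{-1/6}$, a buffer needs about $\log M$ positions or more, but it needs storage for only $(2+o(1))\log\log M$ chunks. Read as a storage requirement, the bound of [1] can thus be improved exponentially, and no further. This improvement cannot be seen under the independence approximation, in which every policy stores at least $\ln(1/\delta)$ chunks on average (see the remark ending Section IV).

## II. BACKGROUND AND MODEL

There are $M\ge2$ peers and a delay $m$. Slot $t=1,2,\dots$ proceeds as follows.

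1) The server gives chunk $t$ to a uniformly random peer.
2) Each peer contacts one of the other $M-1$ peers uniformly at random. It may download one *useful* chunk, meaning one that its contact stores and it does not. Downloads are simultaneous. As in [1], uploads are not limited.
3) All peers play chunk $t-m+1$ and delete it. A peer that does not store this chunk *misses* it.

Each random choice in 1) and 2) is independent of the others and of the past. A *policy* decides which chunks are downloaded, and may also discard chunks. Chunks are not split or coded. In the lower bounds, a policy may be randomized and may use the entire history of the network.

The *distance* of chunk $c$ in slot $t$ is $c+m-t$. It belongs to $[m]=\{1,\dots,m\}$, and the chunk at distance 1 is played at the end of the slot. We describe a peer in slot $t$ by the set $S_t\subseteq[m]$ of distances of the chunks it stores when the contacts are drawn.

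The *miss rate* is the limit superior, as $T\to\infty$, of the expected fraction of the first $T$ chunks missed by a random peer. It corresponds to $1-q$ in [1]. The *mean memory* $\bar B$ is the limit superior of the average of $\mathbb E|S_t|$ over the peers and the first $T$ slots. The *peak memory* is the largest number of chunks that any peer can store at any moment, so it is at least $\bar B$. Memory is counted in chunks; indices and counters are not charged.

## III. INSIGHTS FROM A HEURISTIC CALCULATION

This section explains the constant 2 informally. The proofs do not depend on it.

First, the fraction of peers lacking a chunk can at best be squared in one slot. To reach $\epsilon$ by playout, the chunk must be widely held about $\log\log(1/\epsilon)$ slots earlier. A typical peer therefore stores the next $\log\log(1/\epsilon)$ chunks.

Second, a peer plays one chunk and downloads at most one per slot, so almost every contact must be useful. Chunks that everybody holds do not help with this. Peers must also store chunks that make them different from one another. A chunk placed randomly among $d$ distances reduces the chance that two peers look alike by a factor of about $d$.

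One very distant chunk per peer might seem enough. But whenever two peers agree up to distance $d$, the downloaded chunk has to be stored for $d$ slots. To keep memory small, agreement up to distance $d$ must have probability about $1/d$ or less, *at every scale $d$*. If the distinguishing chunks lie at scales $d_1<d_2<\cdots$, this gives
$$d_{j+1}\lesssim d_1d_2\cdots d_j.$$
Hence $\log d_j$ can only double with each additional chunk. Making the product reach $1/\epsilon$ takes a second group of $\log\log(1/\epsilon)$ chunks, which we call the *ladder*.

## IV. LOWER BOUNDS ON THE MEMORY REQUIREMENT

Fix a policy with miss rate at most $\epsilon$, and suppose $\delta=\epsilon+2/M<1$. Choose a uniformly random peer and a uniformly random slot among the first $T$. Let $S$ be the peer's set and $S'$ its contact's set. Probabilities in this section are limits along a sequence $T\to\infty$ on which the finitely many quantities involved converge.

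*Lemma 1:* For all integers $i,d\ge1$,
$$\mathbb P(i\notin S)\le2\delta^{2^{-i}},\tag{1}$$
$$\sum_{a\subseteq[d]}\mathbb P(S\cap[d]=a)^2\le\delta+\bar B/d.\tag{2}$$
For $d=m$, the term $\bar B/d$ can be omitted.

*Proof:* Suppose that in some slot a fraction $x$ of the peers have sets in a family $\mathcal E$. A random peer and its contact both do with probability $x(Mx-1)/(M-1)\ge x^2-x/M$. By Jensen's inequality,
$$\mathbb P(S\in\mathcal E,\ S'\in\mathcal E)\ge\mathbb P(S\in\mathcal E)^2-\mathbb P(S\in\mathcal E)/M.\tag{3}$$

Put $u_i=\mathbb P(i\notin S)$ and $u_0=\epsilon$. If a peer and its contact both lack a chunk, the peer still lacks it at the end of the slot. Thus (3) gives $u_i^2\le u_{i-1}+1/M$ for $i\le m$. This inequality also holds for $i>m$, since then $u_{i-1}\ge1-1/M$. Induction gives (1).

Call a download *kept* if that copy is stored until it is played. Every played copy comes from the server or from a kept download. A kept download therefore occurs with probability at least $1-\epsilon-1/M$. A kept download at distance greater than $d$ occupies memory in at least $d$ later slots, so such a download has probability at most $\bar B/d$. It is impossible if $d=m$.

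When $S\cap[d]=S'\cap[d]$, nothing at distance at most $d$ can be downloaded. This event therefore has probability at most $\epsilon+1/M+\bar B/d$. Summing (3) over the possible values of $S\cap[d]$ proves (2). ∎

### A. Arbitrary delay

*Theorem 2:* If $\delta$ is smaller than an absolute constant, then every policy with miss rate at most $\epsilon$, at any delay, satisfies
$$\bar B\ge2\Lambda-2\log\log\Lambda-12,\qquad\Lambda=\log\log(1/\delta).$$

*Proof:* We may assume $\bar B\le2\Lambda$. Let $k=\lfloor\Lambda-\log\log\Lambda\rfloor-2$, so that $2^k\le\log(1/\delta)/(4\log\Lambda)$. By (1), the event $\Gamma_0=\{[k]\subseteq S\}$ has probability at least $1-2\Lambda^{-3}$.

Let $R=\lceil\Lambda\rceil^5$ and $R_j=R^{2^{j-1}}$. Then $R_{j+1}=R\cdot R_1\cdots R_j$. Since $\log R\le8\log\Lambda$, we also have $R_k\le1/\delta$. For $1\le j\le k$, let $\Gamma_j$ be the event that $\Gamma_{j-1}$ holds and $S$ has at least $j$ elements in $(k,R_j]$.

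Let $0\le j<k$. On $\Gamma_j\setminus\Gamma_{j+1}$, the set $S\cap[R_{j+1}]$ consists of $[k]$ and exactly $j$ more elements, the $i$th of which is at most $R_i$. It thus takes at most $R_1\cdots R_j=R_{j+1}/R$ values. By the Cauchy–Schwarz inequality and (2),
$$\mathbb P(\Gamma_j\setminus\Gamma_{j+1})^2\le\frac{R_{j+1}}R\Big(\delta+\frac{\bar B}{R_{j+1}}\Big)\le\frac{1+2\Lambda}{R}\le\frac4{\Lambda^4}.$$
Hence $\mathbb P(\Gamma_k)\ge1-3/\Lambda$. On $\Gamma_k$ we have $|S|\ge2k$, so $\bar B\ge2k(1-3/\Lambda)\ge2k-6$. ∎

### B. Short delay

*Theorem 3:* Let $d\ge0$ be an integer. A policy with miss rate at most $\epsilon$, delay $m\le\log M+d$ and peak memory $B$ satisfies
$$\sum_{i=0}^B\binom{d+1}i\ge\frac1{4\delta}.$$

*Proof:* Each peer is contacted by one peer on average, so the expected number of copies of a chunk at most doubles in a slot. Thus $\mathbb P(i\in S)\le2^{m-i}/M\le2^{d-i}$, and $\mathbb P(S\subseteq[d+1])\ge1/2$. On this event, the number of possible values of $S$ is at most the sum in the statement. Apply the Cauchy–Schwarz inequality and the last assertion of Lemma 1. ∎

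The sum is at most $(d+2)^B$, and at most $(e(d+1)/B)^B$ when $1\le B\le d+1$. Consequently $d=O(\log(1/\delta))$ forces $B=\Omega(\log(1/\delta))$, while $B=O(\Lambda)$ forces $d\ge\delta^{-\Omega(1/\Lambda)}$.

**Remark:** The calculations of [1], [2] treat the buffer positions as independently occupied, with probabilities $p_i$. A contact is then useless with probability
$$\prod_i\big(1-p_i(1-p_i)\big)\ge\exp\Big(-\sum_ip_i\Big).$$
By the same count of downloads as in Lemma 1, this probability is at most $\epsilon+1/M$. So that approximation gives mean memory $\sum_ip_i\ge\ln(1/\delta)$ for every policy. The policy below avoids this bound by correlating the positions: it aims to hold one chunk at each scale.

## V. THE LADDER POLICY

The policy keeps the number of chunks at a peer constant. Each peer has one *register* for each scale of the ladder. Some peers also *carry* a chunk, and the carried chunks supply the registers.

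### A. Definition of the policy

Given $\eta>0$, choose the following constants in order:

- $b\in(1,2)$ with $2/\log b<2+\eta$, and $\theta=\min(\eta/2,1/10)$;
- an integer $r\ge4/\theta$ with $\rho:=\sum_{l=1}^rb^{-l}>1$, which is possible because $b<2$;
- $\gamma\in(0,1/100]$ with $\rho-5r\gamma\ge1+2\gamma$;
- $A\ge r/\gamma$ with $2-2/A>b$.

From now on $\epsilon$ is sufficiently small and $M\ge\epsilon^{-6}$. Asymptotic notation refers to $\epsilon\to0$ and is uniform in $M$. The positive constants $c,C$ depend only on the choices above. Put
$$\lambda=\log(1/\epsilon),\qquad J=\lceil\log_b\lambda\rceil,\qquad h=\lceil J^{2/3}\rceil.$$
For $1\le j\le J$, define
$$a_j=\min(J^{1/3}b^j,\theta\lambda),\qquad d_j=2^{j+\lceil a_j\rceil},\qquad I_j=(d_j,2d_j]\cap\mathbb Z.$$
The sets $I_j$ are disjoint. Uniformly in $j$, we have $\log d_j=(1+o(1))a_j$, and hence $d_{j+1}\le d_j^2$. The last $r$ values of $a_j$ equal $\theta\lambda$. Write $\Delta=2d_r$ and $D=2d_J$. Then $d_1$ exceeds every fixed power of $J$, while $\Delta=e^{o(h)}$ and $D=\epsilon^{-\theta-o(1)}$.

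The target density of carriers is
$$p(x)=\tfrac\gamma4(x+30)^{-1-\gamma}\quad(1\le x\le D),\qquad p(x)=p(D)2^{-(x-D)/20}\quad(x>D).$$
It satisfies $p(x)/p(x+1)\le2^{1/20}$ and $\sum_xp(x)\le1/4+o(1)$. Set
$$\beta=p(1)/50,\qquad w=\lceil32h/\beta\rceil,\qquad n=J+w+5h,\qquad B=n+J-2h,$$
$$m=n+D+\lceil100\log M\rceil,\qquad N=\lceil4m/\epsilon\rceil,$$
$$\kappa_0=\lceil0.9\log M\rceil,\qquad\kappa(x)=\max\big(\kappa_0,\lfloor\log(Mp(x))\rfloor\big).$$
Then $B=2J+O(h)$ and $m\le M^{0.02}$. Also,
$$\sum_{x\le m}2^{\kappa(x)}\le0.3M,\qquad Mp(x)/2<2^{\kappa(x)}\le Mp(x)\quad(x\le D).\tag{4}$$

A chunk is *near* if its distance is at most $n$. A chunk at distance $n+x$, with $x\ge1$, is *far* and has *lead* $x$.

A peer may create a *blank* copy of a chunk, which is a record without data. The policy treats blanks exactly like real copies, and downloading a blank produces a blank. From now on the sets $S_t$ include blanks. Playing a blank is a miss.

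Let $F_t$ be the least positive integer not in $S_t$. The peer is *calm* if $F_t>J$. Each of its $J$ registers is empty or points to a far chunk that it holds. It carries at most one of its far chunks, and a carrier has an integer *generation* $g$. When a chunk becomes near, the peer stops carrying it and empties any register pointing to it. The chunk itself is kept until playout.

**Ladder Policy:** Time is divided into *sessions* of $N$ slots, numbered $0,\dots,N-1$. The peer chosen by the server *retires* for the rest of the session. It drops everything, carries the new chunk with generation 0, and continues to upload but does not download. In each slot, every other (*active*) peer tosses a fair coin and applies two rules.

1) *Ladder rule.* Suppose the peer is calm, the coin shows heads, and the contact carries a chunk of lead $x$. The peer *accepts* that chunk in each of the following cases, performing all actions that apply.

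   (a) The peer carries nothing and the contact offers it a *split*. A carrier of generation $g<\kappa(x)$ offers a split to exactly one of the calm peers that contact it, carry nothing and have tossed heads, if there is any. Both then carry the chunk with generation $g+1$.

   (b) For some $j$, we have $x\in I_j$, register $j$ is empty, and the peer does not yet hold the chunk. The chunk is entered in register $j$.

   (c) The lead is $x=1$.

   An accepted chunk is downloaded unless it is already held.

2) *Greedy rule.* If the ladder rule downloads nothing, the peer downloads the useful chunk of least distance. There are two exceptions: $F_t=1$ and the contact also lacks distance 1, or no useful chunk has distance at most $n+D$. In these cases the peer instead creates a blank at distance $F_t$.

At the start of a session, before the server acts, all peers erase their memory, become active, and initialize themselves with blanks. For each $1\le x<m-n$, a prearranged set of $2^{\kappa(x)}$ peers carries lead $x$ with generation $\kappa(x)$. These sets can be chosen disjoint by (4). Independently, each peer gives each register $j$ a uniform lead in $I_j$. It now holds $J$ or $J+1$ far chunks. It fills $[n]$ except for a uniformly random set of $2h$ or $2h+1$ distances, respectively, among the largest $5h$. Thus $|S_0|=B$ and $F_0>J+w$.

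In every slot an active peer gains one copy and plays one copy. So $|S_t|=B$ throughout, and the peak memory is at most $B+1$. A peer uses only the parameters, the clock, its own index and state, and messages exchanged over its current contacts.

*Theorem 4:* For every $\eta>0$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $M\ge\epsilon^{-6}$, the ladder policy has miss rate at most $\epsilon$, peak memory at most $(2+\eta)\log\log(1/\epsilon)$, and delay at most $100\log M+\epsilon^{-\eta}$.

We first show that a peer whose contacts are well distributed is itself well distributed, with room to spare. We then use that margin to control the finite network.

### B. A single peer

A contact shows a pair $(S',X)$, where $S'$ is its set and $X$ is the lead it carries. We put $X=0$ if it carries nothing. Define
$$\pi_j=d_{j+1}^{-1-\gamma}\quad(r\le j<J),\qquad\pi_J=\epsilon^2,$$
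$$y_J=e^{-h/2},\qquad y_{i-1}=\max(\epsilon^2,y_i^b)\quad(2\le i\le J).$$
All these numbers are at least $\epsilon^2$. Since $b^J\ge\lambda$ and $h\to\infty$, we have $y_1=\epsilon^2$.

A law for $(S',X)$ is *good* if it satisfies the following conditions.

- **(G1)** $p(x)/25\le\mathbb P(X=x)\le2p(x)$ for $1\le x\le D$.
- **(G2)** $\mathbb P(S'\cap W=\emptyset)\le(1-\beta)^{|W|}+e^{-h/2}$ for every $W\subseteq[n]$.
- **(G3)** $\mathbb P(S'\cap[n+2d_j]\subseteq W)\le\pi_j$ for $r\le j\le J$ and every $W\subseteq[m]$ of size $B$.
- **(G4)** $\mathbb P([i]\not\subseteq S')\le y_i$ for $1\le i\le J$.

The good laws form a compact set. It is nonempty, since we may take $S'=[m]$ and $\mathbb P(X=x)=p(x)$ for $1\le x\le D$.

*Lemma 5:* Consider one peer that never retires, initialized as above with any prescribed carried lead or none. In each slot, let its contact's pair be drawn from a good law that may depend on the past, and let its coin be independent of the pair and the past. Offers of splits may be decided arbitrarily after the draw and the toss. Then, for every $t$, the set $S_t$ satisfies (G2)–(G4) in place of $S'$, with every right side reduced by $\epsilon^2/2$.

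*Proof:* Let $\mathcal F_s$ be the history before the draw in slot $s$. We use two standard facts about successive adapted events.

- If their conditional probabilities are bounded by constants whose sum is at most 1, then at least $h$ of them occur with probability at most $1/h!$. This follows from a union bound over sets of $h$ events.
- If each of $k$ events has conditional probability at least $q$, then at most $kq/2$ occur with probability at most $e^{-kq/8}$. This is the Chernoff bound.

**Step 1.** We first control the missing near chunks, which we call *holes*. Let $H_t=|[n]\setminus S_t|$. A chunk obtained by the greedy rule is an *extra* for as long as it is far.

Every far chunk held is in a register, is carried, or is an extra. Different registers point to different chunks. Since $|S_t|=B$, the number $H_t$ equals $2h-J$ plus the number of far chunks held. Therefore
$$2h-\#\{\text{empty registers}\}\le H_t\le2h+1+\#\{\text{extras}\}.\tag{5}$$

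If there is a hole, the first one is filled whenever the coin shows tails and the contact holds that chunk. By (G2), this has conditional probability at least $\beta/4$. Let $\xi$ be a stopping time with $H_\xi\le4h$. If the peer is not calm at $\xi+w$, one of the holes present at $\xi$ has survived all $w$ slots. In that case the first hole was filled fewer than $4h$ times. Since $w\beta/4\ge8h$,
$$\mathbb P(\text{not calm at }\xi+w\mid\mathcal F_\xi)\le e^{-h}\quad\text{on }\{H_\xi\le4h\}.\tag{6}$$

Call slot $s$ a *slip* if $H_s\ge h$ and an extra is obtained in it. The contact must then lack every hole of the peer. By (G2),
$$\mathbb P(\text{slip in slot }s\mid\mathcal F_s)\le2e^{-\beta h}=o(1/\Delta).\tag{7}$$

If an extra of lead greater than $\Delta$ is obtained in slot $s$, let $Y_s$ be that lead. Otherwise let $Y_s=0$. Newly created blanks have distance at most $B+1<\Delta$, so they do not contribute. If $Y_s>y$ and $2d_j\le y<2d_{j+1}$, the contact has no useful chunk in $[n+2d_j]$. As $Y_s\le D$, condition (G3) gives
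$$\mathbb P(Y_s>y\mid\mathcal F_s)\le4\max(y,\Delta)^{-1-\gamma}\qquad(y\ge0).\tag{8}$$
The sum of these bounds over the positive integers $y$ is at most 1.

Put $K_t=\#\{s<t:Y_s>t-s\}$. Every extra at time $t$ is counted by $K_t$ or was obtained in the preceding $\Delta$ slots.

**Step 2.** We next show that long windows contain many calm slots. For integers $L\ge1$, let
$$\psi(L)=\sup_{t\ge L}\mathbb P\big(\text{fewer than }\sqrt L\text{ slots of }[t-L,t)\text{ are calm}\big).$$
We claim that
$$\psi(L)\le L^{-A}\tag{9}$$
for $L\ge e^{h/(2A)}$.

Place $Q=\lfloor L/\ell\rfloor$ consecutive blocks of length $\ell=\Delta+w+1\le2\Delta$ in the window. Then $Q=L^{1-o(1)}$. For a block starting at $a$, call $a+\Delta$ its *checkpoint*. Let $\xi$ be the first time in $[a,a+\Delta]$ with $H_\xi\le4h$, if there is one.

The block is *crowded* if $K_{a+\Delta}\ge h$. It is *unlucky* if there is a slip in $[a,a+\Delta)$, or if $\xi$ exists and the peer is not calm at $\xi+w$.

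A block that is neither crowded nor unlucky contains a calm slot. Indeed, $\xi$ exists if $H_s<h$ somewhere in $[a,a+\Delta)$. Otherwise no extra is obtained in those slots, and (5) gives $H_{a+\Delta}\le3h$. So $\xi$ exists in both cases, and slot $\xi+w$ is calm.

By (6) and (7), each block is unlucky with probability at most $2^{-8}$, conditionally on the history at its start. At least $Q/4$ blocks are therefore unlucky with probability at most $2^Q2^{-2Q}=2^{-Q}$.

To count crowded blocks, let $Z_s\in[0,1]$ be the fraction of the checkpoints lying in $(s,s+Y_s)$. Then $Z=\sum_{s<t}Z_s$ is the average of $K$ over the checkpoints. By (8),
$$\sum_s\mathbb E[Z_s\mid\mathcal F_s]\le1.$$
If $Y_s>0$, its interval contains at most $Y_s/\ell+1\le3Y_s/\ell$ checkpoints. Hence $Z_s\le6\min(Y_s,L)/L$, and (8) gives $\mathbb E[Z_s^2\mid\mathcal F_s]\le CL^{-1-\gamma}$. For $s<t-2L$ we use instead $\mathbb P(Z_s>0\mid\mathcal F_s)\le4(t-L-s)^{-1-\gamma}$. Together these give
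$$\sum_s\mathbb E[Z_s^2\mid\mathcal F_s]\le CL^{-\gamma}\le L^{-\gamma/2}.$$

Choose $\nu$ with $e^\nu=L^{\gamma/2}$. We have $e^{\nu z}\le1+\nu z+e^\nu z^2$ on $[0,1]$, so successive conditioning gives $\mathbb Ee^{\nu Z}\le e^{\nu+1}$. If at least half the blocks are crowded, then $Z\ge h/2$. This has probability at most $eL^{-\gamma(h-2)/4}$.

Outside these two events, at least $Q/4\ge\sqrt L$ slots are calm. Since $h\to\infty$, this proves (9) in the stated range.

**Step 3.** We now show that the registers are well spread. Fix $t$, a level $j\le J$, a set $\mathcal I\subseteq[j]$ of at most $r$ registers, and a set $W$ of at most $B$ distances. Put $L=\lceil d_j^{4\gamma}\rceil$. We claim that
$$\mathbb P\left(\begin{array}{c}\text{at time }t\text{, each register in }\mathcal I\\\text{is empty or points into }W\end{array}\right)\le\psi(L)+L^{-A}+\prod_{i\in\mathcal I}\frac{d_j^{5\gamma}}{d_i}.\tag{10}$$
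Registers with $d_i<L$ contribute factors larger than 1 and can be removed from $\mathcal I$. So assume that $d_i\ge L$ for all $i\in\mathcal I$.

By (G1), an empty register $i$ is filled in a calm slot with conditional probability at least
$$(d_i-B)p(2d_i)/50\ge cd_i^{-\gamma}.$$
Given the past and the fact that it is filled, any particular chunk is entered with probability at most $C/d_i$. The initial entries obey the same bound.

If $t\ge L$, the probability that some register in $\mathcal I$ is empty throughout $[t-L,t]$ is thus at most
$$\psi(L)+r\exp\big(-c\sqrt L\,d_j^{-\gamma}\big)\le\psi(L)+L^{-A}.$$
If $t<L$, every register is nonempty at time 0, which lies in this window.

Let $\mathcal C$ consist of the chunks whose distance at time $t$ is in $W$, together with the $L$ chunks that become near in $(t-L,t]$. This is a deterministic set of size at most $B+L\le2L$. Suppose the event in (10) occurs and no register in $\mathcal I$ is empty throughout the window. Then each of them points to a chunk of $\mathcal C$ at some time in the window.

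The corresponding entry in register $i$ was initial or was made in $(t-3d_i,t)$. Successive entries are more than $d_i$ slots apart. There are therefore four candidates: the initial entry, and the first three entries after time $t-3d_i$.

Select one candidate for each register, and put $q_i=2CL/d_i$. Consider the product of $\mathbf 1\{\text{entry}\in\mathcal C\}/q_i$ over the selected entries made so far. Its initial expectation is at most 1, since initial entries are independent. It is a supermartingale, since at most one register is filled in a slot. So all selected entries are made by time $t$ and lie in $\mathcal C$ with probability at most $\prod_iq_i$. Summing over the $4^{|\mathcal I|}$ selections and using $8CL\le d_j^{5\gamma}$ proves (10).

**Step 4.** We deduce (G2) and (G3). For $j>h$, we have $(\log d_j)/h\to\infty$ uniformly, so the value of $L$ in (10) is covered by Step 2. Taking $\mathcal I=\{j\}$ and $W=\emptyset$ shows that register $j$ is empty with probability at most $d_j^{-1/2}$. If $H_s<h$, then by (5) some register $j>h$ is empty. Hence
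$$\mathbb P(H_s<h)\le Jd_h^{-1/2}\le e^{-3h}.$$

If $H_s>4h$, there are at least $2h$ extras. Then $K_s\ge h$, or the preceding $\Delta$ slots contain at least $h$ slips, or one of those slots has $H<h$. By (7) and (8),
$$\mathbb P(H_s>4h)\le2/h!+\Delta e^{-3h}\le e^{-h}.$$
The peer is calm at all times $t\le w$ by its initialization. With (6), we obtain
$$\mathbb P(\text{not calm at }t)\le2e^{-h}\quad\text{for all }t.\tag{11}$$
In particular, $\psi(L)\le2Le^{-h}\le L^{-A}$ for $L<e^{h/(2A)}$. Thus (9) holds for every $L\ge1$.

For (G2), consider the chunks whose distances at time $t$ lie in $W\subseteq[n]$. Suppose $k$ of them were near at time 0. They were all initial holes with probability at most $((2h+1)/(5h))^k\le(1-\beta)^k$. Each of the others had lead 1 in a separate slot. In that slot, the event that the coin shows heads and $X=1$ has conditional probability at least $\beta$. If it occurs and the peer is calm, the chunk is held from then on. By (11),
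$$\mathbb P(S_t\cap W=\emptyset)\le(1-\beta)^{|W|}+2ne^{-h},$$
which leaves the required margin.

For (G3), apply (10) with $\mathcal I=\{j-r+1,\dots,j\}$. These registers point to distances at most $n+2d_j$, and $\psi(L)+L^{-A}\le2d_j^{-4r}$.

If $j<J$, the inequalities $a_{j+1-l}\ge b^{-l}a_{j+1}$ bound the product in (10) by
$$d_{j+1}^{5r\gamma-\rho+o(1)}\le d_{j+1}^{-1-2\gamma+o(1)}.$$
If $j=J$, the product is $\epsilon^{r\theta(1-5\gamma)+o(1)}\le\epsilon^3$. In both cases the right side of (10) is at most $\pi_j/2\le\pi_j-\epsilon^2/2$.

**Step 5.** Finally we prove (G4). Let $z_i=\sup_t\mathbb P(F_t\le i)$. We show by downward induction that $z_i\le y_i/2$. For $i=J$ this follows from (11).

Let $2\le i\le J$. The value of $F$ falls by at most one per slot, and it falls only if the first missing chunk is not obtained. When $F_s=i$, the peer is not calm and uses the greedy rule. So $F$ can fall only if the contact lacks distance $i$, which has conditional probability at most $y_i$.

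Suppose $F_t\le i-1$ and one of the preceding $L$ slots is calm. Then $F$ fell from $i$ to $i-1$ in one of those slots. Since slot 0 is calm, (9) gives
$$z_{i-1}\le Lz_iy_i+L^{-A}\qquad\text{for every }L\ge1.$$
Take $L=\lceil y_i^{-2/A}\rceil$. As $2-2/A>b$ and $y_i\le e^{-h/2}$,
$$z_{i-1}\le3y_i^{2-2/A}\le y_i^b/2\le y_{i-1}/2.$$
This completes the induction. The required margin follows from $y_i\ge\epsilon^2$. ∎

### C. The finite network

*Proof of Theorem 4:* The peak memory is at most
$$B+1=(2/\log b+o(1))\log\log(1/\epsilon),$$
and $m=100\log M+\epsilon^{-\theta-o(1)}$. Both are within the stated bounds. It remains to bound the misses in one session.

**Step 1.** Given the state of the network, a peer's contact shows a pair drawn uniformly from those of the other $M-1$ peers. Let $\tau$ be the first slot in which this law fails to be good for some peer, and let $\tau=N$ if there is none. We prove that
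$$\mathbb P(\tau<N)\le\epsilon^2.\tag{12}$$
By Lemma 6 (see Appendix), (G1) holds in all slots $t\le\min(\tau,N-1)$, except with probability $o(\epsilon^2)$.

Fix $t<N$ and one inequality among (G2)–(G4), written as $\mathbb P(S'\in\mathcal E)\le\pi$. Let $\omega$ denote the state of an active peer, consisting of its set, registers and carried lead. Put $V_t(\omega)=1$ if its set lies in $\mathcal E$, and $V_t(\omega)=0$ otherwise. For $s<t$, define
$$V_s(\omega)=\max_{\text{good laws}}\ \mathbb E\Big[\max_{\text{offer or no offer}}V_{s+1}(\text{next state})\Big].$$
The expectation is over the contact's pair and the coin. The maximizing choices form an environment allowed in Lemma 5. Hence $\mathbb EV_0(\omega)\le\pi-\epsilon^2/2$ for the initial state $\omega$ of each peer.

Let $U_s$ be the sum of $V_s$ over the active peers in slot $s$. Condition on the history before the contacts in a slot $s<\tau$. For each active peer, the inner maximum above depends only on its own contact and coin. These variables are independent and lie in $[0,1]$. Their means sum to at most $U_s$, and their sum is at least $U_{s+1}$, since retirement only removes a term.

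Hoeffding's lemma [12] states that $\mathbb Ee^{\nu(Y-\mathbb EY)}\le e^{\nu^2/8}$ for $Y\in[0,1]$. Apply it in each slot, and also to the independent initial states. For $\nu>0$ we obtain
$$\mathbb E\big[e^{\nu U_t}\mathbf 1\{t\le\tau\}\big]\le\exp\big(\nu M(\pi-\epsilon^2/2)+\nu^2MN/8\big).$$
Optimizing $\nu$ in Markov's inequality gives
$$\mathbb P\big(t\le\tau,\ U_t>M(\pi-\epsilon^2/4)\big)\le\exp\Big(-\frac{M\epsilon^4}{8N}\Big)\le\exp(-M^{1/8}).$$
The last step uses $N\le5M^{0.02}/\epsilon$ and $\epsilon\ge M^{-1/6}$.

At most $N=o(M\epsilon^2)$ peers are retired. So if $U_t\le M(\pi-\epsilon^2/4)$, at most $(M-1)\pi$ peers have sets in $\mathcal E$, and the chosen inequality holds for every peer's contact. The number of choices of $t$ and the inequality is at most
$$N(2^n+Jm^B+J)=\exp(O(\log^2M)).$$
A union bound proves (12).

**Step 2.** We count the blanks. In a slot before $\tau$, an active peer creates one with conditional probability at most $y_1+\pi_J=2\epsilon^2$, by (G4) and (G3). By (12), the expected number created by the greedy rule in any slot is at most $3\epsilon^2M$.

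Consider a chunk generated during the session. Blanks of it are created only at distance at most $B+1$. Copying at most doubles their expected number in each slot. The expected fraction of peers that play a blank of this chunk is therefore at most $3\epsilon^22^{B+1}$. This is $o(\epsilon)$, because $2^B=\lambda^{O(1)}$.

**Step 3.** Every other miss involves a retired peer or a chunk generated before the session. The expected fraction of misses in a session is thus at most
$$3\epsilon^22^{B+1}+\frac NM+\frac mN\le\frac\epsilon4+o(\epsilon)\le\epsilon.$$
The same bound holds in every session, which proves the theorem. ∎

**Remark:** For $M\ge\epsilon^{-6}$ we have $\Lambda=\log\log(1/\epsilon)+o(1)$. Let $\eta$ tend to zero slowly in Theorem 4 and compare with Theorem 2. The minimum mean memory and the minimum peak memory are both $(2+o(1))\log\log(1/\epsilon)$, and this is attained with delay $O(\log M)+\epsilon^{-o(1)}$.

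## VI. CONCLUSION

We separated the memory of a random-pull streaming system from its delay. With one uncoded download per slot, $M\ge\epsilon^{-6}$ and a freely chosen delay, the minimum memory is $(2+o(1))\log\log(1/\epsilon)$ chunks. Half of it lets the chunks close to playout finish spreading. The other half keeps peers different enough for their contacts to be useful.

The result is asymptotic, and we make no claim about the ladder policy at practical parameter values. We have not optimized the exponent 6 or the delay coefficient 100. The exact trade-off at intermediate delays, and the effects of coding and peer churn, remain open.

## APPENDIX

*Lemma 6:* Let $\tau$ be as in the proof of Theorem 4. With probability $1-o(\epsilon^2)$, in every slot $t\le\min(\tau,N-1)$ and for every $1\le x\le D$, the number of carriers of lead $x$ lies between $Mp(x)/24$ and $Mp(x)$. In particular, (G1) holds in these slots.

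*Proof:* Give a carrier of generation $g$ the *weight* $2^{-g}$. The carriers of each chunk start with total weight 1, and splits preserve this total. At lead $x$ all generations are at most $\kappa(x)$, so there are at most $2^{\kappa(x)}$ carriers. By (4), this proves the upper bound and shows that at most $0.3M$ peers are carriers.

In a slot before $\tau$, condition (G4) implies that all but $o(M)$ peers are calm. Retired peers are not calm. At least $0.6M$ active peers are therefore calm and carry nothing. A carrier with $g<\kappa(x)$ consequently splits with conditional probability at least
$$1-\Big(1-\frac1{2(M-1)}\Big)^{0.6M}\ge\frac15.\tag{13}$$

A far chunk loses weight only when the server chooses one of its carriers. Its expected total loss is at most $m/M$. By Markov's inequality and a union bound, every far chunk in the session retains weight at least $1/2$, except with probability $2m(N+m)/M=o(\epsilon^2)$.

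For a new chunk, $\kappa=\kappa_0$ until its lead falls below $D+2\log M$. A binary string of length $\kappa_0$ specifies a lineage of carriers: at each split, follow the giver or the receiver according to the next bit. Consider the event that the chunk's first $\lceil90\log M\rceil$ slots precede $\tau$, and that a given lineage survives them without reaching generation $\kappa_0$. By (13) and the Chernoff bound, it has probability at most $M^{-3}$. There are at most $MN$ lineages in the session, so we may exclude all these events at a cost of $N/M^2=o(\epsilon^2)$.

Thus each relevant chunk has a time at which all its carriers have generation $\kappa(x)\ge\kappa_0$. For an initial chunk this is time 0. For a new chunk it is the end of the phase just described, while its lead still exceeds $D$. From that time on, consider
$$\Phi=\sum_{\text{carriers}}2^{-g}\big(2^{\kappa(x)-g}-1\big),$$
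which starts at zero.

A split replaces a term by two terms whose sum is at most half of it. By (13), the splits in a slot before $\tau$ reduce $\Phi$ to conditional mean at most $0.9\Phi$. Each term is at most $M2^{-2\kappa_0}\le M^{-0.8}$. Changing one peer's contact and coin changes the split status of at most two carriers.

McDiarmid's inequality [12] states that a function of $M$ independent variables, which changes by at most $a$ when one variable changes, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(Ma^2))$. Taking $a=2M^{-0.8}$ shows that the value after the splits is at most
$$0.9\Phi+0.01,$$
except with probability $\exp(-cM^{0.6})$. We may exclude these failures for all chunks and all slots before $\tau$, again at a cost of $o(\epsilon^2)$.

Retirements do not increase $\Phi$. When $\kappa$ increases by one, $\Phi$ becomes at most $2\Phi+1$. Such increases are at least 20 slots apart, because $p(x)/p(x+1)\le2^{1/20}$. Before the first increase, $\Phi\le0.1$. Since
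$$2\,(2\cdot0.9^{20}+0.1)+1<2,$$
induction gives $\Phi\le2$ up to and including slot $\min(\tau,N-1)$.

It follows that $\sum4^{-g}=2^{-\kappa(x)}\big(\Phi+\sum2^{-g}\big)\le3\cdot2^{-\kappa(x)}$. By the Cauchy–Schwarz inequality and (4), the number of carriers at lead $x\le D$ is at least
$$\frac{\big(\sum2^{-g}\big)^2}{\sum4^{-g}}\ge\frac{2^{\kappa(x)}}{12}\ge\frac{Mp(x)}{24}.$$
Finally, $Mp(x)\to\infty$ uniformly for $x\le D$. Excluding the contacting peer therefore leaves a fraction between $p(x)/25$ and $2p(x)$, which is (G1). ∎
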